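\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}

\title{\LARGE\bf Optimal State Feedback and Its Dual Estimator for Partially Nested Systems with Dependent Non-Gaussian Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear quadratic state feedback over graphs with a partially nested information pattern. The disturbances are independent and identically distributed in time, with zero mean and finite covariance. Their joint law across the subsystems is otherwise arbitrary, and nonlinear controllers are allowed. Under standard stabilizability and rank conditions, we show that the problem is dual to a Gaussian estimation problem, and we solve both by a Riccati equation on a Hilbert space. An optimal controller of finite order exists for all plants and laws if and only if, of any two nodes, at least one can be reached from the other. On every other graph, finite order can fail even for uncorrelated disturbances with Gaussian marginals. For each graph and each law with nonsingular covariance, we then characterize exactly the worst-case loss over all plants of the best linear controller, and of the controller obtained from separate Kalman filters. For Gaussian disturbances and positive link delays, the latter loss is the factor $(\kappa+1)^2/(4\kappa)$, where $\kappa$ is the condition number of the covariance after optimal block diagonal scaling.
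\end{abstract}

\begin{IEEEkeywords}
Distributed state feedback, duality, team theory, non-Gaussian disturbances.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background}
Linear decisions can be suboptimal in a linear quadratic team \cite{wit}. They are optimal for static teams \cite{radner} and for partially nested teams \cite{hochu}, provided that the noise is Gaussian. In that setting, Gattami and Mitter \cite{gm} showed that state feedback over a graph is dual to estimation over the reversed graph. Uncorrelated disturbances lead to $N$ separate Kalman filters, one for each subsystem. Correlated disturbances lead to a weighted estimation problem and a Riccati equation for teams.

Explicit controllers for independent disturbances were also obtained in \cite{shah,ll}. Lamperski and Lessard \cite{ll} treat general sparsity and delays, and note that their method fails for correlated noise. The best linear controller for correlated noise can be found by vectorization \cite{rl}, and its order may be quadratic in that of the plant \cite{lessard}. Weighted team filtering is developed in \cite{am1}. Output feedback has been solved for several patterns, with Gaussian noise or linear controllers \cite{lessardlall,tp,ld,yz}.

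Less is known without the Gaussian assumption. Afshari and Mahajan \cite{am2} solve a major--minor problem with partial output feedback and non-Gaussian noise that is independent across agents. Kulkarni \cite{kulkarni} shows that linear decisions are asymptotically optimal in most static teams with high-dimensional log-concave noise. We know of no solution over general graphs for disturbances that are both dependent and non-Gaussian. In that case a subsystem can learn about a disturbance it does not observe through a nonlinear function of its own.

\subsection{Contribution}
We keep the disturbances independent and identically distributed in time, with zero mean and finite covariance, and remove all other assumptions on their law. The plant satisfies the stabilizability and rank conditions of Definition \ref{def:regular}.

First, we extend the duality and the Riccati solution of \cite[Theorems 3--5]{gm} to every such law, with optimality among all nonlinear and time-varying stabilizing policies (Theorems \ref{thm:ff}--\ref{thm:ric}). The Riccati equation is infinite-dimensional in general. Its iteration converges at a geometric rate that does not depend on the law.

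Second, we find the graphs on which a finite-order optimal controller always exists (Theorems \ref{thm:sep} and \ref{thm:order}). They are the unilaterally connected graphs. On these, the stationary equation splits into at most $N$ matrix Riccati equations that do not involve the law.

Third, for nonsingular covariance we determine exactly how much each of the two designs in \cite{gm} can lose against the true optimum (Theorem \ref{thm:loss}). This gives necessary and sufficient conditions for either design to be optimal for all plants. In the Gaussian setting with positive link delays, it gives the sharp cost of ignoring correlation.

Several tools are classical. The passage from states to disturbances is the static reduction of \cite{hochu}, as used in \cite{ll}. The projection in Theorem \ref{thm:ff} is H\'ajek's \cite{hajek}. Once that reduction is made, Theorem \ref{thm:ric} follows standard linear quadratic theory, with a stability argument due to Datko \cite{datko}. The law in Theorem \ref{thm:order} is a Lancaster expansion \cite{lancaster}. The constant in Corollary \ref{cor:gauss} is Kantorovich's, familiar from the efficiency of least squares \cite{watson}.

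\subsection{Notation}
The Euclidean or Frobenius norm is $|\cdot|$. For random vectors, $\langle f,g\rangle=\E f^Tg$ and $\|f\|^2=\langle f,f\rangle$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The subscripts $i,j$ refer to the blocks of the $N$ subsystems, and $v_S=(v_j)_{j\in S}$. A matrix is stable if its spectral radius is less than one.

\section{Quadratic Teams with a General Law}
\label{sec:team}
Let $\omega=(\omega_1,\dots,\omega_N)\in\R^r$, with $\omega_j\in\R^{r_j}$, be a random vector with law $\mu$, zero mean and finite covariance $W$. Let $\cH$ be the Hilbert space of real functions in $L^2(\mu)$ with zero mean. Let $\cH_S$ be the subspace of functions of $\omega_S$. The orthogonal projection onto $\cH_S$ is $\E[\,\cdot\mid\omega_S]$.

\begin{defin}
For a family $\cS$ of subsets of $\{1,\dots,N\}$, the space of \emph{test vectors} is
\[
\Psi=\{\psi\in\cH^r:\ \E[\psi_j\mid\omega_S]=0\ \text{ whenever } S\in\cS \text{ and } j\notin S\}.
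\]
\end{defin}

This is a closed subspace of $\cH^r$. It determines the value of the following static teams.

\begin{prp}
\label{prp:static}
Let $W\succ0$, $G\succ0$ and $Z\in\R^{r\times r}$. Put
\[
U_S=G^{-1/2}\{b\in\R^r:b_S=0\}.
\]
Let $\mathcal D$ be the space of sums $v=\sum_{S\in\cS}v^S$, where $v^S\in\cH_S^r$ takes values in $U_S$. Let $\Pi$ be the orthogonal projection onto $G^{1/2}\Psi$. Then
\begin{equation}
\label{static1}
\inf_{v\in\mathcal D}\|G^{-1/2}Z\omega+v\|^2=\|\Pi G^{-1/2}Z\omega\|^2 .
\end{equation}
If every $v^S$ is linear in $\omega_S$, then
\begin{equation}
\label{static2}
\|G^{-1/2}Z\omega+v\|^2\ge(\Tr Z)^2/\Tr(GW^{-1}).
\end{equation}
\end{prp}
\begin{IEEEproof}
A vector $G^{1/2}\psi$ is orthogonal to $\mathcal D$ if and only if $\langle\psi,bf\rangle=0$ for all $S\in\cS$, $f\in\cH_S$ and $b$ with $b_S=0$. Thus $\mathcal D^\perp=G^{1/2}\Psi$, which gives (\ref{static1}).

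A linear $v^S$ equals $G^{-1/2}T^S\omega$, where $T^S$ has zero block rows in $S$ and zero block columns outside $S$. Hence $\Tr T^S=0$ and
\[
\langle G^{-1/2}Z\omega+v,\,G^{1/2}W^{-1}\omega\rangle=\Tr Z .
\]
The Cauchy--Schwarz inequality gives (\ref{static2}).
\end{IEEEproof}

The next proposition turns a family of scalar bounds into one matrix bound.

\begin{prp}
\label{prp:minimax}
Let $\mathcal C\subset\cH^r$ be closed and convex, and let $Y$ be symmetric. Suppose that for every $G\succ0$ some $f\in\mathcal C$ satisfies $\Tr(G\cov f)\le\Tr(GY)$. Then some $f\in\mathcal C$ satisfies $\cov f\preceq Y$.
\end{prp}
\begin{IEEEproof}
Let $\mathcal Y$ be the set of symmetric $Y'$ with $Y'\succeq\cov f$ for some $f\in\mathcal C$. For each $b$, the map $f\mapsto\|b^Tf\|^2$ is convex and weakly lower semicontinuous. Bounded sequences in $\mathcal C$ have weak limit points in $\mathcal C$. Therefore $\mathcal Y$ is convex and closed.

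If $Y\notin\mathcal Y$, there is a symmetric $G$ with $\inf_{Y'\in\mathcal Y}\Tr(GY')>\Tr(GY)$. Since $\mathcal Y$ is closed under adding positive semidefinite matrices, $G\succeq0$. Adding a small positive multiple of $I$ to $G$ does not decrease the left side, and so preserves the strict inequality. This contradicts the hypothesis.
\end{IEEEproof}

\section{Systems over Graphs with Delays}
A graph on $N$ nodes is described by its delays $d_{ij}\in\{0,1,\dots,\infty\}$ from node $j$ to node $i$. They satisfy $d_{ii}=0$ and $d_{ik}\le d_{ij}+d_{jk}$. Let $d$ be the largest finite delay. The graph terms used below are defined in the Appendix. A \emph{plant} over the graph is a system
\begin{equation}
\label{plant}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Fw(t),\qquad x(0)=0,\\
z(t)&=Cx(t)+Du(t),
\end{aligned}
\end{equation}
in which $A_{ij}=0$ and $B_{ij}=0$ whenever $d_{ij}>1$, and $F=\operatorname{diag}(F_1,\dots,F_N)$ has full column rank. The blocks $x_i$ and $u_i$ have dimensions $n_i$ and $m_i\ge0$, with totals $n$ and $m$, and $z\in\R^p$. The vectors $w(0),w(1),\dots$ are independent with law $\mu$. The model of \cite{gm} is the case of unit link delays, $F=I$, block diagonal $B$ and Gaussian $\mu$.

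\begin{defin}
\label{def:regular}
A plant is \emph{regular} if
\begin{enumerate}
\item the diagonal block of $(A,B)$ belonging to each strongly connected component is stabilizable;
\item $D$ has full column rank, and so does
$\left[\begin{smallmatrix}A-\lambda I&B\\ C&D\end{smallmatrix}\right]$ for all complex $\lambda$ with $|\lambda|=1$.
\end{enumerate}
\end{defin}

All plants below are regular. Choose a stabilizing gain for each component, and let $K^0$ be the resulting block diagonal matrix. Since $A$ and $B$ are block triangular over the components, $A+BK^0$ is stable. Fix $c_0$ such that
\begin{equation}
\label{c0}
\sum_{s\ge0}|(C+DK^0)(A+BK^0)^sx|^2\le c_0|x|^2\qquad\text{for all }x\in\R^n.
\end{equation}
From now on, the family $\cS$ that defines $\Psi$ consists of the sets
\[
S(i,s)=\{j:d_{ij}\le s\},\qquad 1\le i\le N,\quad s\ge0 .
\]
Define the sigma fields
\[
\mathcal I_i(t)=\sigma\{x_j(\tau):\tau\le t-d_{ij}\},\qquad
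\mathcal W_i(t)=\sigma\{w_j(\tau):\tau\le t-1-d_{ij}\}.
\]

\begin{prp}
\label{prp:info}
Suppose that every $u_i(t)$ is $\mathcal I_i(t)$-measurable, or that every $u_i(t)$ is $\mathcal W_i(t)$-measurable. Then $\mathcal I_i(t)=\mathcal W_i(t)$ for all $i$ and $t$. The same holds with linear spans in place of sigma fields.
\end{prp}
\begin{IEEEproof}
Both fields are trivial for $t=0$. Assume equality at all times before $t$, and let $1\le\tau\le t-d_{ij}$. We have
\[
x_j(\tau)-F_jw_j(\tau-1)=\sum_{k:\,d_{jk}\le1}\big(A_{jk}x_k(\tau-1)+B_{jk}u_k(\tau-1)\big).
\]
The $k$th term is measurable with respect to $\mathcal I_k(\tau-1)=\mathcal W_k(\tau-1)$. The triangle inequality gives $\tau-1\le t-d_{ik}$, and then shows that this field is contained in both $\mathcal I_i(t)$ and $\mathcal W_i(t)$. Hence $x_j(\tau)$ is $\mathcal W_i(t)$-measurable. Since $F_j$ has a left inverse, $w_j(\tau-1)$ is $\mathcal I_i(t)$-measurable. The proof for spans is identical.
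\end{IEEEproof}

\section{The Control and Estimation Problems}
\subsection{Nonlinear State Feedback Control}
A policy is \emph{admissible} if each $u_i(t)$ is square integrable and $\mathcal I_i(t)$-measurable, and $\sup_t\E|x(t)|^2<\infty$. Its cost is
\[
J(u)=\limsup_{M\to\infty}J_M(u),\qquad J_M(u)=\frac1M\sum_{t=0}^{M-1}\E|z(t)|^2 .
\]
Let $J^\star$ be the infimum of $J$ over admissible policies. Let $J_{\rm lin}$ be the infimum over those that are linear in the observed states.

\subsection{Nonlinear Feedforward Control}
Introduce the Hilbert spaces
\[
\cU_s=\prod_{i=1}^N\cH_{S(i,s)}^{m_i},\qquad \cX=\prod_{i=1}^N\cH_{S(i,d)}^{n_i}.
\]
A \emph{kernel} is a sequence $g(s)\in\cU_s$, $s\ge0$. Its state and output are
\begin{equation}
\label{kernel}
\xi(0)=F\omega,\qquad \xi(s+1)=A\xi(s)+Bg(s),\qquad \zeta(s)=C\xi(s)+Dg(s).
\end{equation}
Since $S(j,d)\subset S(i,d)$ when $d_{ij}<\infty$, we have $\xi(s)\in\cX$. Also $\cU_s=\cU_d$ for $s\ge d$, and $K^0$ maps $\cX$ into $\cU_d$.

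A kernel is \emph{stable} if $\sum_s(\|\xi(s)\|^2+\|g(s)\|^2)<\infty$. It is \emph{linear} if each $g_i(s)$ is linear in $\omega_{S(i,s)}$. The feedforward problem is
\begin{equation}
\label{ffP}
V^\star=\inf_{g\text{ stable}}V(g),\qquad V(g)=\sum_{s\ge0}\|\zeta(s)\|^2 .
\end{equation}
Writing $g(s,\omega)$ for the value of $g(s)$ at $\omega$, we associate with $g$ the control
\begin{equation}
\label{policy}
u(t)=\sum_{s=0}^{t-1}g\big(s,w(t-1-s)\big).
\end{equation}

\subsection{Estimation in a Random Direction}
Consider the transposed system
\[
\bar x(t+1)=A^T\bar x(t)+C^T\bar w(t),\qquad y(t)=B^T\bar x(t)+D^T\bar w(t),
\]
where $\bar w$ is standard Gaussian white noise, independent of $\omega\sim\mu$. The task is to estimate the scalar $\omega^TF^T\bar x(t)$. An \emph{estimator} is a sequence of row vectors with $l(s)^T\in\cU_s$. Thus the gain on $y_i$ at lag $s$ may depend only on the part $\omega_{S(i,s)}$ of the direction. The error is
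\[
e(t)=\omega^TF^T\bar x(t)-\sum_{s=0}^{t-1}l(s,\omega)\,y(t-1-s).
\]
The estimator is \emph{stable} if $\sum_s\|l(s)^T\|^2<\infty$ and, when $\bar w=0$, $\sum_t\E e(t)^2<\infty$ for every $\bar x(0)\in\R^n$. Its cost is $\lim_t\E e(t)^2$ with $\bar x(0)=0$.

Suppose that $l(s)=\omega^TL(s)$, with $L_{ji}(s)=0$ for $s<d_{ij}$. The cost is then the $W$-weighted mean square error of $\sum_sL(s)y(t-1-s)$ as an estimate of $F^T\bar x(t)$. For $F=I$, this is the weighted problem of \cite{gm} over the reversed graph.

\section{Duality for an Arbitrary Law}
\subsection{State Feedback and Feedforward Control}
The first result shows that nothing is gained by combining disturbances from different times nonlinearly.

\begin{thm}
\label{thm:ff}
For every stable kernel $g$, the control (\ref{policy}) is admissible and $J_M(u)\to V(g)$. Every admissible policy satisfies $\liminf_MJ_M(u)\ge V^\star$. Hence $J^\star=V^\star$. Likewise, $J_{\rm lin}$ is the infimum of $V$ over stable linear kernels.
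\end{thm}
\begin{IEEEproof}
In (\ref{policy}), $u_i(t)$ is $\mathcal W_i(t)$-measurable, so it is a state feedback policy by Proposition \ref{prp:info}. The signals $x(t)$ and $z(t)$ are given by the same sum with $\xi$ and $\zeta$ in place of $g$. The terms are independent with zero mean. Thus $\E|x(t)|^2=\sum_{s<t}\|\xi(s)\|^2$ and $\E|z(t)|^2=\sum_{s<t}\|\zeta(s)\|^2$, which proves the first claim.

Now take any admissible policy. For $\tau,s\ge0$ put
\[
g^\tau(s,\omega)=\E[u(\tau+1+s)\mid w(\tau)=\omega]-\E u(\tau+1+s),
\]
and define $\xi^\tau$ and $\zeta^\tau$ in the same way from $x$ and $z$. By Proposition \ref{prp:info}, $u_i(\tau+1+s)$ is a function of $w_{S(i,s)}(\tau)$ and of disturbances at other times. The latter are independent of $w(\tau)$, so $g^\tau(s)\in\cU_s$. The variables $x(\tau)$, $u(\tau)$ and $w(t)$ for $t>\tau$ are also independent of $w(\tau)$. Conditioning (\ref{plant}) on $w(\tau)$ therefore shows that $(g^\tau,\xi^\tau,\zeta^\tau)$ satisfies (\ref{kernel}).

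For $k\ge d$, we obtain a stable kernel by using $g^\tau(s)$ for $s<k$ and the feedback $K^0$ afterwards. By (\ref{c0}),
\begin{equation}
\label{onetau}
\sum_{s=0}^{k-1}\|\zeta^\tau(s)\|^2+c_0\|\xi^\tau(k)\|^2\ge V^\star .
\end{equation}
The spaces of zero-mean functions of $w(\tau)$, $\tau\ge0$, are mutually orthogonal. Bessel's inequality gives $\E|z(t)|^2\ge\sum_{\tau<t}\|\zeta^\tau(t-1-\tau)\|^2$, and similarly for $x$. Summing (\ref{onetau}) with $k=M-1-\tau$ over $0\le\tau\le M-1-d$, we get
\[
\sum_{t=0}^{M-1}\E|z(t)|^2+c_0\E|x(M)|^2\ge(M-d)V^\star .
\]
Divide by $M$ and use that $\E|x(M)|^2$ is bounded. Both constructions preserve linearity, by the last part of Proposition \ref{prp:info}. This gives the claim on $J_{\rm lin}$.
\end{IEEEproof}

\subsection{Feedforward Control and Estimation}
\begin{thm}
\label{thm:dual}
The relation $l(s)=-g(s)^T$ is a bijection between stable kernels and stable estimators, and it preserves the cost. In particular, the optimal estimation cost is $J^\star$.
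\end{thm}
\begin{IEEEproof}
For $s<t$, the two sets of state equations give
\[
\xi(s)^T\bar x(t-s)+g(s)^Ty(t-1-s)=\xi(s+1)^T\bar x(t-1-s)+\zeta(s)^T\bar w(t-1-s).
\]
Summing over $s$ yields
\[
e(t)=\xi(t)^T\bar x(0)+\sum_{s=0}^{t-1}\zeta(s)^T\bar w(t-1-s).
\]
Setting $\bar w=0$ shows that the two notions of stability agree. Setting $\bar x(0)=0$ gives $\E e(t)^2=\sum_{s<t}\|\zeta(s)\|^2$.
\end{IEEEproof}

\section{The Optimal Controller and Its Order}
By Theorem \ref{thm:dual}, it suffices to find the optimal kernel. We will measure the memory of a policy as follows.

\begin{defin}
\label{def:order}
A policy has \emph{order at most $k$} if its control is generated by
\[
\theta(t+1)=\Theta(\theta(t),w(t)),\qquad u(t)=\beta(\theta(t)),\qquad\theta(t)\in\R^k .
\]
Here $\theta(0)$ is deterministic, $\Theta$ is Borel, the maps $\beta$ and $\Theta(\cdot,\omega)$ for each $\omega$ are locally Lipschitz, and $\{\theta(t)\}$ is bounded in probability.
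\end{defin}

This covers every finite-dimensional state feedback controller with time-invariant, locally Lipschitz equations and a closed-loop state that is bounded in probability. Some regularity is needed, since a measurable map can store the whole past in one real number.

Suppose that a kernel satisfies $g(s)=\bar C\bar A^{s-k}\phi$ for $s\ge k$, where $\bar A$ is a stable $\bar n\times\bar n$ matrix and $\phi\in\cH^{\bar n}$. Then (\ref{policy}) has order at most $mk+\bar n$, because it is generated from zero initial conditions by
\begin{equation}
\label{realize}
\begin{aligned}
\eta(t+1)&=\bar A\eta(t)+\phi(w(t)),&v_k&=\bar C\eta,\\
v_s(t+1)&=v_{s+1}(t)+g(s,w(t))\quad(0\le s<k),\qquad&u&=v_0 .
\end{aligned}
\end{equation}

\subsection{The Riccati Equation}
Multiplication by $A,B,C,D$ defines bounded operators
\[
\mathbf A:\cX\to\cX,\quad\mathbf B_s:\cU_s\to\cX,\quad\mathbf C:\cX\to\cH^p,\quad\mathbf D_s:\cU_s\to\cH^p .
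\]
Their adjoints are transposes followed by conditional expectations. For example, $(\mathbf B_s^*\xi)_i=\E[(B^T\xi)_i\mid\omega_{S(i,s)}]$. For a bounded operator $Y\succeq0$ on $\cX$, define
\begin{align*}
K_s(Y)&=-(\mathbf D_s^*\mathbf D_s+\mathbf B_s^*Y\mathbf B_s)^{-1}(\mathbf D_s^*\mathbf C+\mathbf B_s^*Y\mathbf A),\\
\cR_s(Y)&=\mathbf C^*\mathbf C+\mathbf A^*Y\mathbf A+(\mathbf C^*\mathbf D_s+\mathbf A^*Y\mathbf B_s)K_s(Y).
\end{align*}
The inverse is bounded because $D^TD\succ0$. Completing the square gives
\begin{equation}
\label{bellman}
\langle\xi,\cR_s(Y)\xi\rangle=\min_{g\in\cU_s}\Big\{\|C\xi+Dg\|^2+\langle A\xi+Bg,Y(A\xi+Bg)\rangle\Big\},
\end{equation}
with unique minimizer $K_s(Y)\xi$.

\begin{thm}
\label{thm:ric}
For each regular plant there are constants $c<\infty$ and $\gamma\in(0,1)$ such that the following hold for every $\mu$.
\begin{enumerate}
\item The iterates $\cR_d^k(c_0I)$ converge to a solution $X\succeq0$ of $X=\cR_d(X)$, with error at most $c\gamma^k$ in operator norm. Also $\|(\mathbf A+\mathbf B_dK_d(X))^k\|^2\le c\gamma^k$.
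\item Put $X_s=X$ for $s\ge d$ and $X_s=\cR_s(X_{s+1})$ for $s<d$. The unique optimal kernel and the optimal cost are
\[
g^\star(s)=K_s(X_{s+1})\xi^\star(s),\qquad J^\star=\langle F\omega,X_0F\omega\rangle .
\]
\item For every $k\ge d$, some admissible policy of order at most $mk+n$ has cost at most $J^\star+c\gamma^k\Tr W$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Consider a square summable solution of (\ref{kernel}) with an arbitrary initial state. On the unit circle, its $z$-transforms satisfy $(A-\lambda I)\hat\xi+B\hat g=-\lambda\xi(0)$ and $C\hat\xi+D\hat g=\hat\zeta$. The rank condition and Parseval's identity give
\begin{equation}
\label{coercive}
\sum_s\big(\|\xi(s)\|^2+\|g(s)\|^2\big)\le c_1\Big(\|\xi(0)\|^2+\sum_s\|\zeta(s)\|^2\Big),
\end{equation}
where $c_1$ depends only on the plant.

Consider first the stationary problem, with $\xi(0)=\xi\in\cX$ and all $g(s)\in\cU_d$. Its square summable trajectories form a closed affine subspace, which is nonempty by the choice of $K^0$. By (\ref{coercive}), the cost is equivalent to the squared norm on the parallel linear subspace. The projection theorem gives a unique minimizer, which is linear in $\xi$. The minimum is thus $\langle\xi,X\xi\rangle$, where $0\preceq X\preceq c_0I$ by (\ref{c0}).

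Separating the first step and using (\ref{bellman}), we find that $X=\cR_d(X)$. The optimal trajectory is $\mathbf A_K^s\xi$, where $\mathbf A_K=\mathbf A+\mathbf B_dK_d(X)$. Put $q(\xi)=\sum_s\|\mathbf A_K^s\xi\|^2$. By (\ref{coercive}), $q(\xi)\le c_2\|\xi\|^2$ with $c_2=2+c_1(1+c_0)$. Therefore
\[
q(\mathbf A_K\xi)=q(\xi)-\|\xi\|^2\le\gamma q(\xi),\qquad\gamma=1-1/c_2,
\]
and $\|\mathbf A_K^k\|^2\le c_2\gamma^k$.

For $Y\succeq X$, (\ref{bellman}) gives $0\preceq\cR_d(Y)-X\preceq\mathbf A_K^*(Y-X)\mathbf A_K$. Iterating this proves the first statement. The second follows by applying (\ref{bellman}) at $s=d-1,\dots,0$.

For the third, use $g^\star(s)$ for $s<k$ and $K^0$ afterwards. The order bound follows from (\ref{realize}). The excess cost is at most $c_0\|\xi^\star(k)\|^2\le c_0c_2\gamma^{k-d}\|\xi^\star(d)\|^2$. The kernel that is zero before lag $d$ and then uses $K^0$ bounds $V^\star$ by a plant-dependent multiple of $\Tr W$. By (\ref{coercive}), the same is true of $\|\xi^\star(d)\|^2$.
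\end{IEEEproof}

{\bf Remark.} One may replace $\cH$ by any closed subspace that contains the coordinates of $\omega$ and is invariant under $\E[\,\cdot\mid\omega_S]$ for all $S\in\cS$. The projection onto such a subspace commutes with these conditional expectations, so it maps stable kernels to stable kernels without raising the cost. For Gaussian $\mu$, the linear functions form such a subspace, and the equation becomes a matrix equation. It is also a matrix equation when $\mu$ has finite support.

\subsection{Separation into Matrix Riccati Equations}
Let $P_i$ be the projection onto $\cH_{S(i,d)}$. For a set $R$ of nodes that is closed under descendants, let $(A_R,B_R,C_R,D_R)$ be the plant restricted to the states and inputs in $R$. Let $n_R$ be its state dimension.

The columns of $A$ and $B$ in $R$ vanish outside the rows in $R$, and $R$ is a union of components. The restricted system is therefore stabilizable and inherits the rank conditions. Let $K_R$ be the optimal gain given by its ordinary algebraic Riccati equation. This gain does not depend on $\mu$.

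\begin{thm}
\label{thm:sep}
Suppose that $P_1,\dots,P_N$ commute, and put $Q_R=\prod_{i\in R}P_i\prod_{i\notin R}(I-P_i)$. Then, for $s\ge d$,
\[
g^\star(s)=\sum_RE_RK_R(A_R+B_RK_R)^{s-d}\,Q_R\,\xi_R^\star(d).
\]
The sum is over the nonempty sets closed under descendants, $Q_R$ acts entrywise, and $E_R$ pads an input vector with zeros. The associated optimal policy has order at most $md+\sum_{R:\,Q_R\neq0}n_R$.
\end{thm}
\begin{IEEEproof}
As $R$ ranges over all subsets, the $Q_R$ are mutually orthogonal projections with sum $I$. A function $f$ lies in $\cH_{S(i,d)}$ if and only if $Q_Rf=0$ for all $R\not\ni i$. If $d_{ki}<\infty$, then $P_i(I-P_k)=0$. Hence $Q_R=0$ unless $R$ is closed under descendants.

Each $Q_R$ commutes with multiplication by constant matrices. The stationary problem therefore splits into an orthogonal sum of problems. The one indexed by $R$ has data $(A_R,B_R,C_R,D_R)$, entries in $Q_R\cH$, and no further constraint. In an orthonormal basis of $Q_R\cH$, it is a sum of copies of the ordinary problem solved by $K_R$. The order bound follows from (\ref{realize}).
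\end{IEEEproof}

The projections commute when $\omega_1,\dots,\omega_N$ are independent, as in the separated solutions of \cite{gm,ll}. On some graphs they commute for every law.

\subsection{The Graphs That Guarantee Finite Order}
\begin{thm}
\label{thm:order}
\begin{enumerate}
\item Suppose that the graph is unilaterally connected. For every $\mu$ and every regular plant, Theorem \ref{thm:sep} applies with at most $N$ matrix Riccati equations, and some optimal policy has order at most $md+Nn$.
\item Suppose that it is not, and let $0<\epsilon<1$. There are a regular plant with scalar subsystems and a law $\mu$ for which no optimal policy has finite order. The law has standard normal marginals, covariance $I$, and a density with respect to $\mathcal N(0,I)$ that lies between $1-\epsilon$ and $1+\epsilon$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
In the first case, the sets $S(i,d)$ form a chain under inclusion, so the $P_i$ commute. The nonempty sets closed under descendants also form a chain, so there are at most $N$ of them.

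In the second case, choose nodes $a,b$ with $d_{ab}=d_{ba}=\infty$. Take the regular plant
\[
x(t+1)=u(t)+w(t),\qquad z=(x_a-u_b,\ x_b-u_a,\ u).
\]

\emph{Step 1: The law.} Let $\Phi$ be the standard normal distribution function. The functions $\varphi_k=\sqrt2\cos(\pi k\Phi)$, $k\ge1$, form an orthonormal basis of the zero-mean functions in $L^2(\mathcal N(0,1))$. Give $\mu$ the density
\[
1+\sum_{k\ge1}\rho_k\varphi_k(\omega_a)\varphi_{2k}(\omega_b),\qquad\rho_k=\epsilon2^{-k-1},
\]
with respect to $\mathcal N(0,I)$. It has the stated bounds and marginals. The remaining coordinates are independent of $(\omega_a,\omega_b)$, and
\begin{equation}
\label{lanc}
\E[\varphi_k(\omega_a)\mid\omega_b]=\rho_k\varphi_{2k}(\omega_b),\qquad
\E[\varphi_{2k}(\omega_b)\mid\omega_a]=\rho_k\varphi_k(\omega_a).
\end{equation}
Each $\varphi_{2k}$ is even, so $\E[\omega_b\mid\omega_a]=0$ and $W=I$. Write $\omega_a=\sum_k\alpha_k\varphi_k(\omega_a)$. Infinitely many $\alpha_k$ are nonzero, because $\omega_a$ is unbounded.

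\emph{Step 2: The optimal kernel.} With the convention $g(-1)=\omega$,
\[
V(g)=\sum_{s\ge0}\Big(\|g_a(s-1)-g_b(s)\|^2+\|g_b(s-1)-g_a(s)\|^2+\|g(s)\|^2\Big).
\]
The stable kernels are the square summable ones, and $V$ is a continuous convex quadratic function on them. Such a kernel is optimal if $g_j=0$ for $j\ne a,b$ and, for all $s\ge0$,
\begin{equation}
\label{euler}
\begin{aligned}
3g_a(s)&=\E[g_b(s-1)+g_b(s+1)\mid\omega_{S(a,s)}],\\
3g_b(s)&=\E[g_a(s-1)+g_a(s+1)\mid\omega_{S(b,s)}].
\end{aligned}
\end{equation}
Let $\gamma_k\in(0,1)$ solve $3\gamma_k=\rho_k(1+\gamma_k^2)$. These numbers are distinct, and $\gamma_k\le\rho_k$. For $s\ge0$, set
\[
g_a(s)=\sum_k\alpha_k\gamma_k^{s+1}\varphi_k(\omega_a)\ \ (s\text{ odd}),\qquad
g_b(s)=\sum_k\alpha_k\gamma_k^{s+1}\varphi_{2k}(\omega_b)\ \ (s\text{ even}),
\]
and let all other entries be zero. Since $b\notin S(a,s)$ and $a\notin S(b,s)$, equations (\ref{euler}) follow from (\ref{lanc}) and $\E[\omega_b\mid\omega_a]=0$. The associated optimal control $u^\star$ has
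\begin{equation}
\label{ustar}
u_a^\star(t)=\sum_{1\le l\le t/2}h_l\big(w_a(t-2l)\big),\qquad h_l=\sum_k\alpha_k\gamma_k^{2l}\varphi_k .
\end{equation}

The $h_l$ are continuously differentiable, since $\gamma_k$ decays geometrically and $\sup|\varphi_k'|=O(k)$. They are linearly independent, since a nonzero polynomial cannot vanish at infinitely many $\gamma_k$. They have zero mean, so their derivatives are linearly independent too.

For $L\ge1$, define $H:\R^L\to\R^L$ by
\[
H_l(v)=\sum_{j=1}^Lh_{j+l}(v_j),\qquad l=0,\dots,L-1 .
\]
Column $j$ of the Jacobian depends only on $v_j$, and its values span $\R^L$. Choosing $v_1,\dots,v_L$ in turn, we can make the columns independent. Thus $H$ is a diffeomorphism near some point.

\emph{Step 3: Every optimal policy approaches $u^\star$.} Let $u$ be admissible with $J(u)=J^\star$. By Proposition \ref{prp:info}, $(u+u^\star)/2$ is admissible. The parallelogram law gives
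\[
\frac1M\sum_{t<M}\E|z(t)-z^\star(t)|^2=2J_M(u)+2J_M(u^\star)-4J_M\Big(\frac{u+u^\star}2\Big).
\]
By Theorem \ref{thm:ff}, the right side has upper limit at most zero. Since $u_a$ is a component of $z$,
\begin{equation}
\label{cesaro}
\frac1M\sum_{t<M}\E|u_a(t)-u_a^\star(t)|^2\to0 .
\end{equation}

\emph{Step 4: Finite order is impossible.} Suppose that $u$ has order at most $\nu$, and take $L>\nu$. Let $\mathbf w$ be a block of $4L$ independent disturbances, indexed from time $0$. Run the realization of $u$ from an initial state $\theta\in\R^\nu$ with input $\mathbf w$, and run (\ref{ustar}) with the same input. Let $f(\theta,\mathbf w)\in\R^L$ list the differences $u_a-u_a^\star$ at the times $2L+2l$, $0\le l<L$. With $\mathbf w'$ an independent copy of $\mathbf w$, put
\[
\Delta(\theta)=\E\min\{1,|f(\theta,\mathbf w)-f(\theta,\mathbf w')|\}.
\]
This function is continuous by dominated convergence.

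In the actual process, let $\delta(t)$ list the differences $u_a-u_a^\star$ at the times $t+2L+2l$. By (\ref{ustar}), $\delta(t)$ differs from $f(\theta(t),(w(t),\dots,w(t+4L-1)))$ by a function of the disturbances before time $t$. Conditioning on these disturbances and using the triangle inequality gives $\E\Delta(\theta(t))\le2\E|\delta(t)|$. By (\ref{cesaro}), $\inf_t\E\Delta(\theta(t))=0$.

Some compact set contains $\theta(t)$ with probability at least $1/2$ for every $t$. The minimum of $\Delta$ on this set must then be zero. Hence there is a state $\theta_0$ for which $f(\theta_0,\mathbf w)$ is almost surely constant.

By Fubini's theorem, we can fix the last $2L$ inputs so that $f(\theta_0,\cdot)$ is almost surely constant as a function of the first $2L$. The $L$ listed values of $u_a$ are now a locally Lipschitz function of $\theta(2L)\in\R^\nu$. They therefore lie in a fixed Lebesgue null subset of $\R^L$.

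The listed values of $u_a^\star$ equal $H(v)$ plus a constant, where $v_j=w_a(2L-2j)$. So $H(v)$ lies in a null set almost surely. But $v\sim\mathcal N(0,I)$, and $H$ is a diffeomorphism on a nonempty open set. This is a contradiction.
\end{IEEEproof}

\section{The Exact Loss of the Separated and Linear Designs}
We now compare the optimum with the two designs of \cite{gm}. The weighted design seeks the best linear controller, whose cost is $J_{\rm lin}$.

The separated design ignores the law. For each node $j$, it chooses matrices $\Gamma_j(s)\in\R^{m\times r_j}$ to minimize $\sum_s|Y_j(s)|^2$ over the square summable solutions of
\begin{equation}
\label{sepP}
\begin{aligned}
&\Xi_j(s+1)=A\Xi_j(s)+B\Gamma_j(s),\qquad Y_j(s)=C\Xi_j(s)+D\Gamma_j(s),\\
&\Xi_j(0)=\text{block column $j$ of }F,\qquad[\Gamma_j(s)]_i=0\ \text{ if }j\notin S(i,s).
\end{aligned}
\end{equation}
This problem is feasible, by using zero input before lag $d$ and $K^0$ afterwards. It has a unique solution by the estimate (\ref{coercive}). Its transpose is the $j$th Kalman filtering problem of \cite{gm}. Let $J_{\rm sep}$ be the cost under $\mu$ of the kernel $g^\circ(s)=\sum_j\Gamma_j(s)\omega_j$.

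In this section the graph and $\mu$ are fixed, and $W\succ0$. The words \emph{every plant} refer to all regular plants over the graph, with arbitrary dimensions $n_i$, $m_i$ and $p$.

\begin{thm}
\label{thm:loss}
Let $1\le c<\infty$.
\begin{enumerate}
\item We have $J_{\rm sep}\le cJ^\star$ for every plant if and only if some $\psi\in\Psi$ satisfies
\begin{equation}
\label{certsep}
\cov(\omega-\psi)\preceq(1-1/c)\,W .
\end{equation}
\item We have $J_{\rm lin}\le cJ^\star$ for every plant if and only if some $\psi\in\Psi$ satisfies
\begin{equation}
\label{certlin}
\E\,\psi\omega^T=I,\qquad\cov\psi\preceq c\,W^{-1}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
\emph{Sufficiency of (\ref{certsep}).} Put $Y(s)=[Y_1(s)\ \cdots\ Y_N(s)]$ and $G=\sum_sY(s)^TY(s)$, so that $J_{\rm sep}=\Tr(GW)$. Let $g$ be any stable kernel. Consider the matrix input
\[
\E\big[(g(s)-g^\circ(s))\psi_j^T\big],\qquad s\ge0 .
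\]
Its block row $i$ vanishes when $j\notin S(i,s)$, since $\psi\in\Psi$. From the zero initial state, it produces a square summable trajectory with output $\E[(\zeta(s)-Y(s)\omega)\psi_j^T]$. It is therefore a feasible variation in (\ref{sepP}), and this output is orthogonal to $Y_j$. Summing over $j$ gives
\[
\sum_s\langle\zeta(s)-Y(s)\omega,\,Y(s)\psi\rangle=0 .
\]
Consequently,
\begin{align*}
V(g)&\ge\sum_s\big(2\langle\zeta(s),Y(s)\psi\rangle-\|Y(s)\psi\|^2\big)\\
&=\sum_s\big(\|Y(s)\omega\|^2-\|Y(s)(\omega-\psi)\|^2\big)\\
&=\Tr\big(G\,[W-\cov(\omega-\psi)]\big)\ \ge\ J_{\rm sep}/c .
\end{align*}

\emph{Sufficiency of (\ref{certlin}).} For $f\in\cH$, define $Tf=b^T\omega$, where $b=\E[f\psi]$. The map $T$ is linear and fixes the coordinates of $\omega$. If $f\in\cH_S$ with $S\in\cS$, then $b_j=0$ for $j\notin S$, so $Tf$ is linear in $\omega_S$. Moreover,
\[
\|Tf\|^2=b^TWb=\langle f,b^TW\psi\rangle\le\|f\|\,(c\,b^TWb)^{1/2},
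\]
so $\|T\|^2\le c$. Applying $T$ entrywise to $(g^\star,\xi^\star)$ gives a stable linear kernel with cost at most $cJ^\star$.

\emph{A family of plants.} Fix $G\succ0$, $Z$ and $\epsilon>0$, and let $U_S$ and $\Pi$ be as in Proposition \ref{prp:static}. For each $S\in\cS$, choose a node $i_S$ and a lag $s_S\le d$ with $S=S(i_S,s_S)$.

Give node $i_S$ a control component $u^S$ with values in $U_S$, written in orthonormal coordinates, and a shift register holding its last $d-s_S$ values. Give each node $j$ a shift register holding $w_j(t-1),\dots,w_j(t-1-d)$. With signals at negative times equal to zero, let
\[
z(t)=\Big(G^{-1/2}Zw(t-1-d)+\sum_{S\in\cS}u^S(t-d+s_S),\ \ \epsilon u(t)\Big).
\]
Here $A$ and $B$ are block diagonal, $A$ is nilpotent, and $z$ contains $\epsilon u$. The plant is therefore regular.

For a kernel $g$, write $v^S=g^S(s_S)$. The first component of $\zeta(d)$ is $G^{-1/2}Z\omega+\sum_Sv^S$. At other lags, the first component involves only the entries $g^S(s)$ with $s\ne s_S$, and it is optimal to set these to zero. Thus
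\[
J^\star=\inf_{(v^S)}\Big\{\Big\|G^{-1/2}Z\omega+\sum_Sv^S\Big\|^2+\epsilon^2\sum_S\|v^S\|^2\Big\}.
\]
Proposition \ref{prp:static} and Theorem \ref{thm:ff} now give
\begin{equation}
\label{testvalues}
\lim_{\epsilon\to0}J^\star=\|\Pi G^{-1/2}Z\omega\|^2,\qquad J_{\rm lin}\ge\frac{(\Tr Z)^2}{\Tr(GW^{-1})}.
\end{equation}

\emph{Necessity of (\ref{certsep}).} Take $Z=G$. Block column $j$ of $G^{1/2}$ is orthogonal to $U_S$ whenever $j\in S$. Hence (\ref{sepP}) is solved by $\Gamma_j=0$, and $J_{\rm sep}=\Tr(GW)$ for all $\epsilon$. If $J_{\rm sep}\le cJ^\star$ for every plant, then (\ref{testvalues}) implies
\[
\frac{\Tr(GW)}c\le\|\Pi G^{1/2}\omega\|^2=\Tr(GW)-\min_{\psi\in\Psi}\Tr\big(G\cov(\omega-\psi)\big).
\]
This holds for every $G\succ0$. Apply Proposition \ref{prp:minimax} with $\mathcal C=\omega-\Psi$ and $Y=(1-1/c)W$.

\emph{Necessity of (\ref{certlin}).} If $J_{\rm lin}\le cJ^\star$ for every plant, then (\ref{testvalues}) implies
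\[
(\Tr Z)^2\le c\Tr(GW^{-1})\,\|\Pi G^{-1/2}Z\omega\|^2\qquad\text{for all }Z.
\]
So $\Pi G^{-1/2}Z\omega\mapsto\Tr Z$ is a well-defined linear functional on a finite-dimensional subspace of $G^{1/2}\Psi$. Its squared norm is at most $c\Tr(GW^{-1})$.

Let $G^{1/2}\psi$ represent this functional. Then $\psi\in\Psi$ and $\Tr(G\cov\psi)\le c\Tr(GW^{-1})$. Also $\langle\psi,Z\omega\rangle=\Tr Z$ for all $Z$, which means that $\E\psi\omega^T=I$. Apply Proposition \ref{prp:minimax} with $\mathcal C=\{\psi\in\Psi:\E\psi\omega^T=I\}$ and $Y=cW^{-1}$.
\end{IEEEproof}

The case $c=1$ identifies exactly which property of the Gaussian law each design uses.

\begin{cor}
\label{cor:one}
The separated design is optimal for every plant if and only if $\E[\omega_j\mid\omega_S]=0$ for all $S\in\cS$ and $j\notin S$. Linear control is optimal for every plant if and only if $\E[\omega\mid\omega_S]$ is linear in $\omega_S$ for all $S\in\cS$.
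\end{cor}
\begin{IEEEproof}
For $c=1$, (\ref{certsep}) says that $\psi=\omega$. If $\E\psi\omega^T=I$, then $\cov(\psi-W^{-1}\omega)=\cov\psi-W^{-1}$, so (\ref{certlin}) says that $\psi=W^{-1}\omega$. The entries of $W^{-1}\omega$ outside $S$ span the linear functions that are uncorrelated with $\omega_S$. These are the residuals of linear regression on $\omega_S$. They all have zero conditional mean exactly when $\E[\omega\mid\omega_S]$ is linear.
\end{IEEEproof}

The next corollary compares the two designs within the Gaussian model. By Theorem \ref{thm:dual}, it is also the sharp loss from using $N$ separate Kalman filters to estimate $F^T\bar x$ with weight $W$.

\begin{cor}
\label{cor:gauss}
Let $\mu=\mathcal N(0,W)$, and suppose that $d_{ij}\ge1$ for $i\ne j$. Let $\kappa$ be the least number such that $\Lambda\preceq W\preceq\kappa\Lambda$ for some block diagonal $\Lambda\succ0$. The least $c\ge1$ such that $J_{\rm sep}\le cJ^\star$ for every plant is
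\[
c=\frac{(\kappa+1)^2}{4\kappa}.
\]
\end{cor}
\begin{IEEEproof}
Project $\psi\in\Psi$ entrywise onto the linear functions. This preserves $\E\psi\omega^T$ and does not increase $\cov(\omega-\psi)$. The result lies in $\Psi$, since uncorrelated jointly Gaussian variables are independent. We may thus take $\psi=\Lambda W^{-1}\omega$, where $\Lambda=\E\psi\omega^T$. All singletons belong to $\cS$, so $\psi\in\Psi$ exactly when $\Lambda$ is block diagonal.

With $\rho=\sqrt{1-1/c}$, condition (\ref{certsep}) says that $I-W^{-1/2}\Lambda W^{-1/2}$ has spectral norm at most $\rho$. Replacing $\Lambda$ by its symmetric part preserves this bound, which then reads $(1-\rho)W\preceq\Lambda\preceq(1+\rho)W$. It can be met exactly when $\kappa\le(1+\rho)/(1-\rho)$. Solving for $c$ gives the result.
\end{IEEEproof}

For a smooth law, the score is a test vector. This gives a bound that does not depend on the graph or the plant.

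\begin{cor}
\label{cor:fisher}
Suppose that $\mu$ has a positive $C^1$ density $f$ with finite Fisher information matrix $\mathcal F=\int\nabla f\,\nabla f^T/f$. Then $J_{\rm lin}\le\lambda_{\max}(W\mathcal F)\,J^\star$ for every plant.
\end{cor}
\begin{IEEEproof}
Take $\psi=-\nabla f/f$. By the Cauchy--Schwarz inequality, $(1+|\omega|)|\nabla f|$ is integrable. Integration by parts is therefore valid on almost every line parallel to a coordinate axis. It shows that each scalar entry of $\psi$ has zero mean given the other coordinates, and that $\E\psi\omega^T=I$. Hence $\psi\in\Psi$, and $\cov\psi=\mathcal F\succeq W^{-1}$. Condition (\ref{certlin}) holds with $c=\lambda_{\max}(W\mathcal F)\ge1$.
\end{IEEEproof}

{\bf Remark.} The covariance alone gives no such bound. Take two scalar disturbances and $d_{12}\ge1$. Let $\omega_1$ and $v$ be independent standard normal variables, and for $0<\delta<1$ put
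\[
\omega_2=\sqrt{(1-\delta)/2}\,(\omega_1^2-1)+\sqrt\delta\,v .
\]
Then $W=I$. Any $\psi\in\Psi$ satisfying (\ref{certlin}) has $1=\E\psi_2\omega_2=\sqrt\delta\,\E\psi_2v\le\sqrt{\delta c}$. The worst-case loss of linear control is thus at least $1/\delta$, although the disturbances are uncorrelated.

\section{Conclusion}
For regular plants with partially nested state feedback, the duality with estimation holds for every zero-mean disturbance law of finite covariance, as long as the disturbances are independent and identically distributed in time. The optimal controller adds up nonlinear functions of single past disturbances, and a Riccati equation determines these functions. Finite order is guaranteed exactly on unilaterally connected graphs, while on every graph the optimal cost can be approached geometrically in the order. For nonsingular covariance, two convex conditions on the law give the exact worst-case losses of the separated and the linear designs. Noisy measurements and disturbances that are dependent in time are not covered by these results.

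\appendix[Graph Terminology]
Each link of a directed graph carries a nonnegative integer delay. The number $d_{ij}$ is the least total delay of a path from $j$ to $i$, with $d_{ii}=0$ and $d_{ij}=\infty$ if there is no path. For unit link delays, let $\mathcal A$ be the adjacency matrix with ones on the diagonal. Then $d_{ij}\le s$ if and only if $[\mathcal A^s]_{ij}\ne0$, which is the information pattern of \cite{gm}.

Nodes $i$ and $j$ belong to the same \emph{strongly connected component} if both $d_{ij}$ and $d_{ji}$ are finite. The graph is \emph{unilaterally connected} if, for every pair $i,j$, at least one of them is finite. Directed chains and strongly connected graphs are examples. A set $R$ of nodes is \emph{closed under descendants} if $j\in R$ and $d_{ij}<\infty$ imply $i\in R$.

\end{document}
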